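# A Short Proof of Primal-Dual Convergence for Analog Neural Networks in Convex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Neural Network Model

We consider the analog network

$$\dot u=-u+d+Wg(u),\qquad u(0)=u^0\in\mathcal I^n. \tag{1.1}$$

Here $\mathcal I$ is an open interval, $d\in\mathbb R^n$, $W$ is a symmetric matrix, and the *activation function* $g:\mathcal I\to\mathbb R$ is of class $\mathcal C^1$ and acts on each component.

Adler and Verma [1] paired Hopfield's energy function [7] with a second, dual one. Their main result concerns increasing $g$, positive semi-definite $-W$, and starting points in a certain affine space. It has two parts, each stated under boundedness assumptions. First, a trajectory that stays in $\mathcal I^n$ converges to a common minimum of the two energies (Corollary 3.5 of [1]). Second, for activations of penalty or barrier type, the limit approximately solves a primal-dual pair of quadratic programs (Proposition 4.3 of [1]). They obtain the first part by two applications of the invariant set theorem, and state the second without proof.

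Stability under semi-definite weights has also been studied in circuit theory ([4], [9], [10]) and, for globally Lipschitz activations, by contraction theory ([3], [6]).

Our purpose is to prove both parts by calculus and elementary convexity, in Theorems 3.1 and 4.1. After a linear change of variables, one differential inequality gives convergence and one identity gives minimality of both energies. These two proofs invoke no stability theorem, and an equilibrium need not be found in advance. The first part of the result requires a convention about the endpoints of $\mathcal I$, which we explain in Section 3.2. Section 5 compares the argument with earlier ones and credits its ingredients.

## 2 Quadratic Optimization Problem

Let $Q$ be symmetric positive semi-definite, with pseudo-inverse $Q^+$.

**Problem 2.1** Convex Quadratic Optimization

| | Primal | Dual |
|---|---|---|
| minimize | $f(x)=\frac12x^TQx+c^Tx$ | $\frac12(z-c)^TQ^+(z-c)$ |
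| subject to | $x\ge0$ | $z-c\in\operatorname{range}Q,\quad z\ge0$ |

We recall why a primal solution $\bar x$ determines the dual solution. Varying one coordinate of $\bar x$ at a time shows that $\bar z=c+Q\bar x$ satisfies $\bar z\ge0$ and $\bar x^T\bar z=0$. At any dual feasible point $z=c+Qv$, the dual objective therefore equals

$$\tfrac12v^TQv=\tfrac12\bar x^TQ\bar x+\bar x^Tz+\tfrac12(v-\bar x)^TQ(v-\bar x).$$

The last two terms are nonnegative, and they both vanish exactly when $z=\bar z$. Thus $\bar z$ is the unique dual solution.

## 3 Convergence

Write $Q=-W$ and fix $q\in\mathcal I$. The primal and dual energy functions of [1] are

$$f_p(u)=\tfrac12g(u)^TQg(u)-d^Tg(u)+\sum_j\int_q^{u_j}s\,g'(s)\,ds,$$

$$f_d(u)=\tfrac12(u-d)^TQ^+(u-d)+\sum_j\int_q^{u_j}g(s)\,ds.$$

The second is used only on the affine space $\mathcal A=d+\operatorname{range}Q$, which is the space $Pu=Pd$ of [1]. We write $D=\operatorname{diag}(g'(u_j))$, and $|\cdot|$ for the Euclidean norm.

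### 3.1 Change of Variables

Suppose that $Q$ is positive semi-definite and $u^0\in\mathcal A$. Factor $Q=AA^T$, where $A$ has independent columns. The component $p$ of $u-d$ orthogonal to $\operatorname{range}Q$ obeys $\dot p=-p$, so it remains zero. Hence $u=d+Ay$, and cancelling $A$ in (1.1) gives

$$\dot y=-y-A^Tg(u). \tag{3.2}$$

Cancelling $A$ and $A^T$ in $QQ^+Q=Q$ gives $A^TQ^+A=I$. The quadratic term of $f_d$ is therefore $\frac12|y|^2$.

### 3.2 Primal-Dual Model

For monotone $g$, let $\mathcal J$ consist of $\mathcal I$ together with any finite endpoint at which $g$ has a finite limit. We extend $g$ to $\mathcal J$, and both energies to $\mathcal J^n$, by continuity.

**Theorem 3.1** *Suppose that*

**(i)** $g'\ge0$,

**(ii)** $Q=-W$ *is positive semi-definite and* $u^0\in\mathcal A\cap\mathcal I^n$, *and*

**(iii)** *either the trajectory exists in* $\mathcal I^n$ *for all* $t\ge0$, *or* $\mathcal J=\mathcal I$.

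*Then the trajectory exists for all* $t\ge0$, *and* $|u(t)-u^*|=O(e^{-t})$ *for a point* $u^*\in\mathcal A\cap\mathcal J^n$ *with* $u^*=d+Wg(u^*)$. *This point is a global minimum of* $f_p$ *on* $\mathcal J^n$ *and of* $f_d$ *on* $\mathcal A\cap\mathcal J^n$.

**Proof :** Let $[0,T)$ be the maximal interval of existence. Differentiating (3.2) gives $\ddot y=-\dot y-A^TD\dot u$. Hence

$$\tfrac12\tfrac{d}{dt}|\dot y|^2=-|\dot y|^2-\dot u^TD\dot u\le-|\dot y|^2, \tag{3.3}$$

so $|\dot y(t)|\le|\dot y(0)|e^{-t}$. By integration, $y$ is bounded and $u$ has a limit $u^*\in\mathcal A$ as $t\to T$, with $|u(t)-u^*|=O(e^{-t})$.

Since $A^Tg(u)=-y-\dot y$ is bounded, so is

$$(y-y(0))^TA^T\big(g(u)-g(u^0)\big)=\sum_j(u_j-u_j^0)\big(g(u_j)-g(u_j^0)\big).$$

Every summand is nonnegative, so every summand is bounded. If $u_j^*$ is an endpoint of $\mathcal I$, then $u_j^*\ne u_j^0$, and $g(u_j)$ stays bounded as $t\to T$. Thus $u^*\in\mathcal J^n$. When $\mathcal J=\mathcal I$, the solution could be continued past any finite $T$. So $T=\infty$ in both cases of (iii), and $\dot u\to0$ gives $u^*=d+Wg(u^*)$.

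Finally, take any $v\in\mathcal J^n$ and any $u=d+Ay\in\mathcal J^n$. Integrating by parts in $f_p$ and completing the square, we get

$$f_p(v)+f_d(u)+nq\,g(q)=\tfrac12\big|y+A^Tg(v)\big|^2+\sum_j\int_{v_j}^{u_j}\big(g(s)-g(v_j)\big)\,ds. \tag{3.4}$$

The right side is nonnegative by (i). It vanishes at $v=u=u^*$, as we see by letting $t\to\infty$ in (3.2). Fixing $u=u^*$ shows that $u^*$ minimizes $f_p$. Fixing $v=u^*$ shows that it minimizes $f_d$. ∎

The theorem gives Corollary 3.5 of [1] without either of its level-set assumptions, and with global minima in place of first-order ones.

The endpoints have to be admitted if that corollary is read literally. Take $n=1$, $\mathcal I=(0,1)$, $g(u)=u$, $W=-1$ and $d=0$. All its hypotheses hold, yet $u(t)=u^0e^{-2t}\to0$ and $\mathcal I$ contains no equilibrium. Alternatively, one may read its bounded level sets as compact ones, as the invariant set theorem requires. The trajectory stays in those sets by (3.5) below, and then $u^*\in\mathcal I^n$.

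### 3.3 The Two Models Separately

The proof in [1] passes through two results, Propositions 3.3 and 3.4 there, each involving one energy. We do not need them, but they also have a short common proof.

**Proposition 3.2** *Suppose that*

**(i)** *either* $g'>0$ *and* $E=f_p$ *on* $\mathcal I^n$, *or* $Q$ *is positive semi-definite,* $u^0\in\mathcal A$ *and* $E=f_d$ *on* $\mathcal A\cap\mathcal I^n$, *and*

**(ii)** *the level set* $\{E\le E(u^0)\}$ *is compact.*

*Then the trajectory exists for all* $t\ge0$ *and tends to the set of equilibria. Each of its limit points is a stationary point of* $E$.

**Proof :** In the first case $\nabla f_p=-D\dot u$. In the second, (3.2) says that $\nabla_yf_d(d+Ay)=-\dot y$. Accordingly,

$$\dot f_p=-\dot u^TD\dot u\qquad\text{or}\qquad\dot f_d=-|\dot y|^2. \tag{3.5}$$

The trajectory thus stays in the compact level set and exists for all time. On that set $\dot E\le-\mu|\dot u|^2$ for some $\mu>0$, and $\dot u$ and $\ddot u$ are bounded. So $|\dot u|^2$ is integrable and uniformly continuous on $[0,\infty)$. Any such function tends to zero (Barbalat's lemma [8]). Every limit point is therefore an equilibrium, and it is stationary by the gradient formulas above. ∎

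This is the conclusion that the invariant set theorem provides in [1]. The wording there also suggests convergence to a single point. Section 5.3 shows that this stronger reading is false for each model separately.

## 4 Optimization

Put $W=-Q$ and $d=-c$, and write $x=g(u)$ and $z=-u$. For each $\beta>0$, let $g_\beta$ be a strictly increasing $\mathcal C^1$ map of $(-\infty,\gamma_\beta)$ onto $(-\alpha_\beta,\infty)$, where $\alpha_\beta,\gamma_\beta\in[0,\infty]$. In the variable $x$, the primal energy becomes

$$\Phi_\beta(x)=f(x)+\sum_jr_\beta(x_j),\qquad r_\beta(v)=\int_{g_\beta(q)}^vg_\beta^{-1}(s)\,ds.$$

We set $r_\beta(v)=\infty$ for $v\le-\alpha_\beta$. Both $r_\beta$ and $\Phi_\beta$ are convex.

**Theorem 4.1** *Suppose that*

**(i)** *as* $\beta\to0$, $r_\beta(v)$ *tends to the same finite constant for all* $v>0$, *and to* $\infty$ *for all* $v<0$,

**(ii)** *the primal level sets of Problem 2.1 are bounded, and*

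**(iii)** *for each* $\beta$ *we are given* $z^0\in(-\gamma_\beta,\infty)^n$ *with* $z^0-c\in\operatorname{range}Q$.

*Then, for each* $\beta$, *the trajectory starting at* $-z^0$ *exists for all* $t\ge0$, *and* $(x(t),z(t))$ *converges to a pair* $(x^\beta,z^\beta)$ *with* $z^\beta=c+Qx^\beta$. *As* $\beta\to0$, *the distance from* $x^\beta$ *to the primal solution set tends to zero, and* $z^\beta$ *tends to the dual solution.*

**Proof :** Since $g_\beta\to\infty$ at $\gamma_\beta$, we have $\mathcal J=\mathcal I$. Theorem 3.1 gives the first assertion, and shows that $x^\beta$ minimizes $\Phi_\beta$. By subtracting a constant from $r_\beta$, we may take the constant in (i) to be zero.

Suppose that $v_\beta\to v\in\mathbb R$ along a sequence $\beta\to0$. Choose $v<m<b$ with $b>0$, and with $m<0$ if $v<0$. Write $m=\lambda_\beta v_\beta+(1-\lambda_\beta)b$, so that $\lambda_\beta$ has a limit in $(0,1)$. For small $\beta$, convexity gives

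$$\lambda_\beta r_\beta(v_\beta)\ge r_\beta(m)-(1-\lambda_\beta)r_\beta(b).$$

Hence, by (i),

$$\liminf r_\beta(v_\beta)\ge0,\qquad\text{and}\qquad r_\beta(v_\beta)\to\infty\ \text{ if }v<0. \tag{4.6}$$

Fix a vector $a>0$. Any point $w^\beta$ of the segment $[a,x^\beta]$ satisfies $\Phi_\beta(w^\beta)\le\Phi_\beta(a)$, and $\Phi_\beta(a)\to f(a)$. By (4.6), every limit point of such points as $\beta\to0$ lies in the bounded set

$$L_a=\{x\ge0:f(x)\le f(a)\}.$$

Take a sphere centered at $a$ that strictly encloses $L_a$. By compactness, the segments miss this sphere for all small $\beta$. So $x^\beta$ stays bounded.

Each limit point $\bar x$ of $x^\beta$ belongs to $L_a$ for every $a>0$, and is therefore a primal solution by continuity of $f$. The corresponding limit of $z^\beta$ is $c+Q\bar x$, which is the dual solution by Section 2. ∎

This proves Proposition 4.3 of [1] without its assumptions on the dual energy and the dual level sets. The starting condition is printed there with $\alpha_\beta$ in place of $\gamma_\beta$. The form in (iii) is the one that makes $g_\beta(-z^0)$ defined.

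## 5 Relationship to Known Proofs and Trajectories

### 5.1 Earlier Proofs

Forti, Manetti and Marini [4] characterized absolute stability of symmetric Hopfield circuits by negative semi-definiteness of $W$. Liang and Yamaguchi [10] obtained an exponential rate. The simplified proof of Liang and Wu [9] takes the general stability theorem for symmetric networks as an input, much as [1] takes the invariant set theorem. In our proof, (3.3) replaces that input.

The closest estimate is that of Centorrino, Gokhale, Davydov, Russo and Bullo [3]. For nonsingular $Q$, inequality (3.3) is a form of their contraction at rate $1$. For singular $Q$ they obtain rate $1-\varepsilon$, using logarithmic norms, a Schur complement and a decomposition into two interconnected systems. A treatment by matrix inequalities appears in [6].

Both papers allow more general weights and arbitrary starting points. They require a Lipschitz activation on all of $\mathbb R$, however, which excludes every $g_\beta$ with $\gamma_\beta<\infty$. Using the starting condition of [1], we need no separate singular case and no bound on the slope.

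The individual devices are known. Coordinates of the form $u=d+Ay$ are standard for low-rank networks (see [11]). Estimating the norm of the velocity is Krasovskii's method [8], and Forti and Tesi [5] deduce convergence of networks from finite trajectory length. Bounding a monotone map by testing it against an interior point is a familiar step in monotone operator theory [2]. The sign of (3.4) is the Fenchel–Young inequality. The passage $\beta\to0$ is a direct version of the usual argument for convergence of convex minimizers [13, Chapter 7]. What we add is their combination into a short, complete proof under the hypotheses of [1].

### 5.2 Dual Trajectories

Section 5.2 of [1] leaves open whether the dual trajectory follows a gradient. For positive semi-definite $Q$ and $u^0\in\mathcal A$, equation (3.2) shows that it does, even when $g$ is not monotone. It is steepest descent for $f_d$ on $\mathcal A$ in the constant metric defined by $Q^+$.

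Setting $v=u$ in (3.4) also gives

$$f_p(u)+f_d(u)+nq\,g(q)=\tfrac12|\dot y|^2.$$

The quantity that decays in (3.3) is thus the duality gap between the two energies.

### 5.3 A Trajectory without a Limit

We show that neither case of Proposition 3.2 can be strengthened to convergence to a point, even for $g\in\mathcal C^\infty(\mathbb R)$. Nothing above depends on this example. It is in the spirit of the classical nonconvergent gradient flows [12].

Let $\dot\theta=e^{-3\theta}$ with $\theta(0)$ large, so that $\theta\to\infty$. Define a bounded curve $\eta=(s,a,b)$ by

$$s=-\int_0^\theta\sin^3\sigma\,d\sigma,\qquad a=\frac1\theta+e^{-\theta}\sin\theta,\qquad b=\frac1\theta.$$

Then $s$ has no limit and $\dot s=-(a-b)^3$. Since $a$ and $b$ decrease strictly to zero, we may define $H_1$ and $H_2$, up to constants, by

$$H_1'(a)=-\dot a-3s(a-b)^2,\qquad H_2'(b)=-\dot b+3s(a-b)^2.$$

The right sides and all their $\theta$-derivatives are $O(e^{-2\theta})$. Differentiating with respect to $a$ or $b$ introduces only factors of polynomial growth in $\theta$. Hence all derivatives of $H_1$ and $H_2$ tend to zero at $0$, and both functions extend smoothly to $\mathbb R$. By construction,

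$$\dot\eta=-\nabla V(\eta),\qquad V=s(a-b)^3+H_1(a)+H_2(b).$$

Every polynomial is a linear combination of powers of linear forms. So $V(\eta)=\sum_jV_j((B\eta)_j)$ for some matrix $B$ and smooth functions $V_j$ of one variable. After scaling $B$ down and appending rows with $V_j=0$, we may assume $B^TB=I$.

Choose a vector $k$ such that the components of $k+B\eta(t)$ stay in pairwise disjoint compact intervals. Choose a smooth, compactly supported $\phi$ that equals $V_j'(\cdot-k_j)$ on the $j$th interval. Then $\dot\eta=-B^T\phi(k+B\eta)$. Put

$$W=BB^T,\qquad d=(I-W)k,\qquad g(v)=v-\varepsilon\phi(v),$$

with $\varepsilon>0$ so small that $g'>0$. The curve $u(t)=k+B\eta(\varepsilon t)$ satisfies $(I-W)u=d$ and $\dot u=-\varepsilon W\phi(u)$. It therefore solves (1.1), and it has no limit.

Finally, alter $g$ away from the trajectory so that its slope remains positive and equals $\frac12$ near $\pm\infty$. Since $W$ is an orthogonal projection, $f_p(u)\ge\frac18|u|^2-O(1+|u|)$. The hypotheses of the first case of Proposition 3.2 thus hold. The pair $(-W,-g)$ produces the same trajectory, which lies in $\mathcal A$. Its dual energy is at least $\frac14|u|^2-O(1+|u|)$ on $\mathcal A$, so it satisfies the hypotheses of the second case.
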